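\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Minimax Rate for Bandable Precision Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A precision matrix is bandable when its entries decay away from the diagonal.
Hu and Negahban showed that the minimax rate for estimating such a matrix under
the squared spectral norm is $n^{-2\alpha/(2\alpha+1)}+(\log p)/n$, and that
inverting diagonal blocks of the empirical covariance matrix attains it. We give
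short proofs of both bounds, for the same estimator and the same subgaussian
class. The upper bound comes from one matrix identity, which compares each
inverted block directly with a banded approximation of the truth. The lower
bound comes from one family of rank-one perturbations and the Cauchy--Schwarz
inequality, which give both terms of the rate in the same calculation. The
proof uses no Schur complements and none of the lemmas of Assouad, Le Cam or
Fano.
\end{abstract}

\section{Introduction}

A $p\times p$ precision matrix $\Omega=\Sigma^{-1}$ cannot be estimated
accurately from $n\ll p$ observations unless it has some structure. When the
variables are ordered, as in a time series, it is natural to suppose that
distant variables interact weakly, so that $\Omega$ is close to a banded matrix.
Hu and Negahban~\cite{HN} found the optimal rate of estimation in this model.
This paper gives a simpler proof of their theorem.

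\paragraph{Past work:}
The proof in~\cite{HN} adapts the analysis of bandable covariance matrices by
Cai, Zhang and Zhou~\cite{CZZ}. For the upper bound, each inverted block of the
empirical covariance is compared with the corresponding inverted block of
$\Sigma$. That matrix is compared with a block of $\Omega$ through a Schur
complement, and the blocks are then reassembled into a tapered copy of $\Omega$.
For the lower bound, one family of matrices is treated by Assouad's lemma and a
Kullback--Leibler estimate, and a second by Le Cam's method and the second moment
of a mixture. Liu and Ren~\cite{LR}, who independently introduced a similar
estimator for bandable Cholesky factors, use the same three-term error
decomposition and the same two testing methods. Chen and Sanz-Alonso~\cite{CS}
treat exponential decay with an untapered estimator, and still pass through the
inverted blocks of $\Sigma$. In the covariance problem, Guntuboyina~\cite{Gun}
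replaces Assouad's lemma by Fano's inequality and a covering argument.

The ideas used below also have precedents. It is well known that a sparse column
of $\Omega$ can be recovered exactly from a block of $\Sigma$~\cite{MWWH,SM}.
Our perturbed form of that fact is the matrix version of the argument behind the
lemmas of C\'ea and Strang for Galerkin methods~\cite{Cia}. The count of
overlapping blocks is from~\cite{CZZ}. Rank-one alternatives are standard in
sparse principal component analysis; see~\cite{CMW}. Bounding a risk through a
small-ball probability and a moment of the likelihood ratio is a known general
method~\cite{CGZ,EVG}, and we prove the instance that we need.

\paragraph{Our contributions:}
We reprove the following result, stated precisely in
Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{theorem}[Informal; Hu and Negahban]
If $p>n^{1/(2\alpha+1)}$ and $\log p\le n$, then over the class $\Pp_\alpha$ of
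Section~\ref{sec:setup},
\[
 \inf_{\hat\Omega}\sup_{\Pp_\alpha}\EE\norm{\hat\Omega-\Omega}^2
 \asymp n^{-\frac{2\alpha}{2\alpha+1}}+\frac{\log p}{n}.
\]
\end{theorem}

Two changes shorten the proof. First, we never invert a block of $\Sigma$. The
identity~\eqref{eq:key} replaces the Schur complement formula, the bound on its
correction term and the perturbation bound for inverses. It holds without change
at the boundary of the matrix. Second, we use a single family for the lower
bound, in which a vector of $k$ signs is hidden in one of $\lfloor p/k\rfloor$
positions. The unknown signs cost $k/n$ and the unknown position costs
$\log(p/k)/n$. No packing has to be constructed, and the only likelihood
calculation is a one-dimensional Gaussian integral. Two short auxiliary lemmas
remain, where~\cite{HN} has ten. Their proofs quote only the scalar inequalities
of Bernstein and Hoeffding and the standard net of a sphere.

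Section~\ref{sec:setup} recalls the model and the estimator, and
Section~\ref{sec:rate} proves the two bounds. The auxiliary lemmas are proved in
Appendix~\ref{app:lemmas}. Appendix~\ref{app:degenerate} treats the degenerate
values of the constants defining the class. Since the estimator is unchanged, we
refer to~\cite{HN} for its implementation and for experiments.

\paragraph{Notation:}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, and
$[p]=\{1,\dots,p\}$. For $S\subset[p]$, the matrix $\Pi_S$ is the projection onto
the coordinates in $S$. A matrix $B$ is $h$-banded if $b_{ij}=0$ whenever
$|i-j|>h$. The positive constants $c,C$ depend only on the parameters
$\alpha,M,M_0,\rho$ of the class, and may change from line to line. We put
$k_*=n^{1/(2\alpha+1)}$, so that $k_*/n=k_*^{-2\alpha}=n^{-2\alpha/(2\alpha+1)}$.

\section{Background and problem set-up}\label{sec:setup}

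We observe i.i.d.\ vectors $x_1,\dots,x_n\in\RR^p$ with covariance $\Sigma$ and
precision matrix $\Omega=(\omega_{ij})=\Sigma^{-1}$. Fix $\alpha,M,\rho>0$ and
$M_0\ge1$. The parameter space $\Ff_\alpha$ consists of the symmetric matrices
with
\begin{equation}\label{eq:class}
 M_0^{-1}I\preceq\Omega\preceq M_0I,\qquad
 \max_j\sum_{i:\,|i-j|\ge s}|\omega_{ij}|\le Ms^{-\alpha}
 \quad\text{for all }s\ge1.
\end{equation}
The class $\Pp_\alpha$ consists of the laws for which $\Omega\in\Ff_\alpha$ and
\begin{equation}\label{eq:subg}
 \PP\{|\ip{u}{x_1-\EE x_1}|>t\}\le e^{-\rho t^2/2}
 \quad\text{for all }t>0\text{ and }\norm u=1.
\end{equation}

\subsection{Estimation procedure}

Let $\hat\Sigma=\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. For integers $m\ge1$
and $1-m\le l\le p$, define a block and a wider window around it:
\[
 S=S_{l,m}=[l,l+m)\cap[p],\qquad T=T_{l,m}=[l-m,l+2m)\cap[p].
\]
Let $G=G_{l,m}$ be the inverse of the $T\times T$ submatrix of $\hat\Sigma$,
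padded with zeros to size $p\times p$. Thus
\begin{equation}\label{eq:G}
 G=G\Pi_T,\qquad G\hat\Sigma\Pi_T=\Pi_T.
\end{equation}
Put $\hat\Omega_l^{(m)}=\Pi_SG\Pi_S$. For an even bandwidth $k=2h$, the estimator
of~\cite{HN} is
\begin{equation}\label{eq:est}
 \hat\Omega_k=\frac1h\Big(\sum_{l=1-2h}^p\hat\Omega_l^{(2h)}
                         -\sum_{l=1-h}^p\hat\Omega_l^{(h)}\Big).
\end{equation}
If one of the submatrices is singular, we count the error of $\hat\Omega_k$ as
infinite. This can happen with positive probability for discrete laws, so a
bound in expectation needs a safeguard (compare~\cite{LR}). Let
$\tilde\Omega_k=\hat\Omega_k$ if $\hat\Omega_k$ is defined and
$\norm{\hat\Omega_k}\le2M_0$, and let $\tilde\Omega_k=0$ otherwise.

\section{Rate optimality under the spectral norm}\label{sec:rate}

We bound the minimax risk from above by the sum of $(k+\log p)/n$ and
$k^{-2\alpha}$, and from below by their minimum. Suitable choices of $k$ then
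make the bounds agree.

\subsection{Upper bound under the spectral norm}

\begin{theorem}\label{thm:upper}
For every even $k\ge2$ with $k+\log p\le cn$,
\begin{equation}\label{eq:upper}
 \sup_{\Pp_\alpha}\PP\Big\{\norm{\hat\Omega_k-\Omega}^2\ge
 C\frac{k+\log p}{n}+Ck^{-2\alpha}\Big\}\le p^{-15}e^{-k}.
\end{equation}
In particular, for $k=2\lceil k_*/2\rceil$ the threshold in~\eqref{eq:upper} can
be replaced by $Cn^{-2\alpha/(2\alpha+1)}+C(\log p)/n$. For this $k$ and all
$n,p$,
\begin{equation}\label{eq:risk}
 \sup_{\Pp_\alpha}\EE\norm{\tilde\Omega_k-\Omega}^2
 \le Cn^{-\frac{2\alpha}{2\alpha+1}}+C\frac{\log p}{n}.
\end{equation}
\end{theorem}

The idea is to measure the error from an $h$-banded matrix $B$ close to
$\Omega$. The columns of $B$ indexed by a block are supported in its window,
where $G$ inverts $\hat\Sigma$ exactly. Also, the averaging in~\eqref{eq:est}
leaves $B$ unchanged.

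\subsubsection{Proof of Theorem~\ref{thm:upper}}

Let $B$ be any symmetric $h$-banded matrix, and set
\[
 \beta=\norm{\Omega-B},\qquad
 \delta=\max_J\norm{\Pi_J(\hat\Sigma-\Sigma)\Pi_J},
\]
where $J$ runs over the intervals in $[p]$ with at most $3k$ elements. We first
prove a deterministic statement:
\begin{equation}\label{eq:det}
 \text{if }\delta\le\frac1{2M_0},\text{ then }
 \norm{\hat\Omega_k-\Omega}\le10M_0^2(\beta+\delta).
\end{equation}

\emph{One block.} Fix $m\in\{h,2h\}$ and $l$. The $T\times T$ submatrix of
$\hat\Sigma$ has eigenvalues at least $M_0^{-1}-\delta$, so $G$ exists and
$\norm G\le2M_0$. Since $B$ is $h$-banded, $B\Pi_S=\Pi_TB\Pi_S$, and
\eqref{eq:G} gives $B\Pi_S=G\hat\Sigma B\Pi_S$. Subtracting this from
$G\Pi_S=G\Sigma\Omega\Pi_S$ yields
\begin{equation}\label{eq:key}
 (G-B)\Pi_S=G\Sigma(\Omega-B)\Pi_S+G\,\Pi_T(\Sigma-\hat\Sigma)\Pi_T\,B\Pi_S.
\end{equation}
We have $\norm\Sigma\le M_0$, $\norm B\le M_0+\beta$ and $2M_0\delta\le1$.
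Hence $E_l^{(m)}=\Pi_S(G-B)\Pi_S$ satisfies
\[
 \norm{E_l^{(m)}}\le2M_0^2\beta+2M_0\delta(M_0+\beta)
 \le3M_0^2(\beta+\delta)=:\eta.
\]

\emph{Summing the blocks.} Two indices $i,j\in[p]$ with $|i-j|\le h$ lie together
in $S_{l,m}$ for exactly $m-|i-j|$ values of $l$. The counts for $m=2h$ and $m=h$
differ by $h$, so
\[
 \hat\Omega_k-B=\frac1h\Big(\sum_lE_l^{(2h)}-\sum_lE_l^{(h)}\Big).
\]
Each index lies in $S_{l,m}$ for $m$ values of $l$, so for a unit vector $u$,
\[
 \sum_l|u^\top E_l^{(m)}u|\le\eta\sum_l\norm{\Pi_{S_{l,m}}u}^2=m\eta.
\]
The symmetric matrix $\hat\Omega_k-B$ therefore has norm at most $3\eta$. Adding
$\beta$ proves~\eqref{eq:det}.

\emph{Bounding $\beta$ and $\delta$.} Obtain $B$ from $\Omega$ by setting the
entries with $|i-j|>h$ to zero. The spectral norm of a symmetric matrix is at
most its largest absolute column sum, so $\beta\le Mh^{-\alpha}$
by~\eqref{eq:class}. For $\delta$ we use the usual concentration bound, as
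in~\cite{CZZ,HN}; its proof is in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:conc}
There is $c_1=c_1(\rho)>0$ such that
$\PP\{\delta>4t\}\le4p\,9^{3k}e^{-c_1nt^2}$ for $0<t\le1$.
\end{lemma}

Take $t^2=16(k+\log p)/(c_1n)$. If the constant $c$ in the theorem is small
enough, then $4t\le1/(2M_0)$. The lemma gives $\delta\le4t$ except with
probability at most $p^{-15}e^{-k}$, and~\eqref{eq:det} gives~\eqref{eq:upper}.
The stated choice of $k$ lies in $[k_*,2k_*]$, which gives the second assertion.

Finally, the error of $\tilde\Omega_k$ is at most $3M_0$. It is also at most the
error of $\hat\Omega_k$, because $\norm{\hat\Omega_k}>2M_0$ implies
$\norm{\hat\Omega_k-\Omega}>M_0\ge\norm\Omega$. The exceptional event
in~\eqref{eq:upper} thus adds at most $9M_0^2e^{-k}\le Ck^{-2\alpha}$ to the
risk. This proves~\eqref{eq:risk} when $k+\log p\le cn$. Otherwise the bound
$9M_0^2\le C(k+\log p)/n$ suffices. \qed

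\subsection{Lower bound under the spectral norm}

\begin{theorem}\label{thm:lower}
Let $M_0>1$ and $\rho<M_0$. For every integer $k$ with $1\le k\le p/2$,
\begin{equation}\label{eq:lowerk}
 \inf_{\hat\Omega}\sup_{\Pp_\alpha}\EE\norm{\hat\Omega-\Omega}^2
 \ge c\min\Big\{\frac{k+\log p}{n},\,k^{-2\alpha}\Big\}.
\end{equation}
In particular, if $p>k_*$ and $\log p\le n$, then
\begin{equation}\label{eq:lower}
 \inf_{\hat\Omega}\sup_{\Pp_\alpha}\EE\norm{\hat\Omega-\Omega}^2
 \ge cn^{-\frac{2\alpha}{2\alpha+1}}+c\frac{\log p}{n}.
\end{equation}
Both bounds hold with the supremum restricted to centered normal laws.
\end{theorem}

These hypotheses make explicit what is implicit in~\cite{HN}. The range of $n$
and $p$ contains the range of their upper bound. Some such restriction is needed,
since the minimax risk is at most $M_0^2$ and is $O(1/n)$ for fixed $p$. The
conditions on $M_0$ and $\rho$ say exactly that $\Pp_\alpha$ contains more than
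one centered normal law, which their construction also requires.
Appendix~\ref{app:degenerate} shows that~\eqref{eq:lower} extends to the endpoint
$\rho=M_0>1$, and that the class is trivial or empty for large $p$ in all
remaining cases.

\paragraph{Subparameter space construction:}
Choose $q=\lfloor p/k\rfloor\ge2$ disjoint intervals of length $k$ in $[p]$. Let
$V$ be the set of $q2^k$ unit vectors that have entries $\pm k^{-1/2}$ on one of
these intervals and vanish elsewhere. Put $D=k+\log p$ and
$a=\max\{\rho,M_0^{-1}\}<M_0$. For $v\in V$ define
\[
 \Omega_v=a(I+\eps vv^\top),\qquad
 \eps=\tau\min\Big\{\sqrt{D/n},\,k^{-\alpha}\Big\},\qquad
 \tau=\min\Big\{\frac14,\,\frac Ma,\,\frac{M_0}a-1\Big\}.
\]
The eigenvalues $a$ and $a(1+\eps)$ lie in $[M_0^{-1},M_0]$. The sum
in~\eqref{eq:class} vanishes for $s\ge k$, and for $s<k$ it is at most
$a\eps\le Mk^{-\alpha}\le Ms^{-\alpha}$. Under $N(0,\Omega_v^{-1})$, every unit
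projection is normal with variance at most $1/\rho$, which
gives~\eqref{eq:subg}. All these laws therefore belong to $\Pp_\alpha$.

\subsubsection{Proof of Theorem~\ref{thm:lower}}

No single matrix is close to many members of the family. The following lemma,
proved in Appendix~\ref{app:lemmas}, makes this precise.

\begin{lemma}\label{lem:ball}
For every $p\times p$ matrix $W$, the fraction of $v\in V$ with
$\norm{W-vv^\top}<1/4$ is at most $e^{-D/12}$.
\end{lemma}

Let $\PP_v$ and $\PP_0$ be the laws of $n$ independent observations from
$N(0,\Omega_v^{-1})$ and $N(0,a^{-1}I)$. Their likelihood ratio is
\[
 L_v=\frac{d\PP_v}{d\PP_0}
 =\prod_{i=1}^n\sqrt{1+\eps}\;e^{-a\eps\ip{v}{x_i}^2/2}.
\]
A standard normal variable $Z$ has $\EE e^{-\eps Z^2}=(1+2\eps)^{-1/2}$, so
\[
 \EE_0L_v^2=\Big(1+\frac{\eps^2}{1+2\eps}\Big)^{n/2}
 \le e^{n\eps^2/2}\le e^{D/24}.
\]
Given an estimator $\hat\Omega$, let $A_v$ be the event
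$\norm{\hat\Omega-\Omega_v}<a\eps/4$. By Lemma~\ref{lem:ball} with
$W=(\hat\Omega-aI)/(a\eps)$, every sample lies in at most a fraction $e^{-D/12}$
of these events. The Cauchy--Schwarz inequality, applied to
$\PP_v(A_v)=\EE_0[L_v\mathbf 1_{A_v}]$, now gives
\begin{equation}\label{eq:cs}
 \frac1{|V|}\sum_{v\in V}\PP_v(A_v)^2
 \le e^{D/24}\,\frac1{|V|}\sum_{v\in V}\PP_0(A_v)\le e^{-D/24}.
\end{equation}
Since $D\ge1$, some $v$ has $\PP_v(A_v)\le e^{-1/48}$. For this $v$,
\[
 \EE_v\norm{\hat\Omega-\Omega_v}^2\ge(1-e^{-1/48})(a\eps/4)^2,
\]
which is~\eqref{eq:lowerk}.

Now suppose that $p>k_*$ and $\log p\le n$, so that $p\ge2$. Taking $k=1$ gives
the bound $c(\log p)/n$. The choice $k=\lceil k_*/4\rceil$ satisfies $k\le p/2$
and $k_*/4\le k\le k_*$, and gives the bound $cn^{-2\alpha/(2\alpha+1)}$. The
average of these two bounds is~\eqref{eq:lower}. \qed

\section{Discussion}

Theorems~\ref{thm:upper} and~\ref{thm:lower} recover the minimax rate
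of~\cite{HN} and its attainment by blockwise inversion. The Schur complement
calculation in~\cite{HN} gives one further piece of information: the bias of a
single block is $O(k^{-2\alpha})$, where~\eqref{eq:key} gives $O(k^{-\alpha})$.
The theorem does not benefit from this, because discarding the entries outside
the band already costs $O(k^{-\alpha})$.

The decay condition enters our upper bound only through $\beta$.
Inequality~\eqref{eq:det} therefore applies to every precision matrix with
eigenvalues in $[M_0^{-1},M_0]$, with $\beta$ equal to its spectral distance from
the symmetric $h$-banded matrices. To analyze the estimator under another notion
of bandability, it is enough to bound that distance.

\begin{thebibliography}{99}\small

\bibitem{CMW} T.~T. Cai, Z.~Ma and Y.~Wu.
Optimal estimation and rank detection for sparse spiked covariance matrices.
\emph{Probab. Theory Related Fields} 161, 2015. arXiv:1305.3235.

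\bibitem{CZZ} T.~T. Cai, C.-H. Zhang and H.~H. Zhou.
Optimal rates of convergence for covariance matrix estimation.
\emph{Ann. Statist.} 38:2118--2144, 2010.

\bibitem{CS} J.~Chen and D.~Sanz-Alonso.
Precision and Cholesky factor estimation for Gaussian processes.
arXiv:2412.08820.

\bibitem{CGZ} X.~Chen, A.~Guntuboyina and Y.~Zhang.
On Bayes risk lower bounds.
\emph{J. Mach. Learn. Res.} 17, 2016. arXiv:1410.0503.

\bibitem{Cia} P.~G. Ciarlet.
\emph{The Finite Element Method for Elliptic Problems}. North-Holland, 1978.

\bibitem{EVG} A.~R. Esposito, A.~Vandenbroucque and M.~Gastpar.
Lower bounds on the Bayesian risk via information measures. arXiv:2303.12497.

\bibitem{Gun} A.~Guntuboyina.
Lower bounds for the minimax risk using $f$-divergences, and applications.
\emph{IEEE Trans. Inform. Theory} 57, 2011. arXiv:1002.0042.

\bibitem{Hoe} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
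\emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem{HN} A.~Hu and S.~Negahban.
Minimax estimation of bandable precision matrices.
\emph{NIPS}, 2017. arXiv:1710.07006.

\bibitem{LR} Y.~Liu and Z.~Ren.
Minimax estimation of large precision matrices with bandable Cholesky factor.
\emph{Ann. Statist.} 48, 2020. arXiv:1712.09483.

\bibitem{MWWH} Z.~Meng, D.~Wei, A.~Wiesel and A.~O. Hero III.
Marginal likelihoods for distributed parameter estimation of Gaussian graphical
models. \emph{IEEE Trans. Signal Process.} 62, 2014. arXiv:1303.4756.

\bibitem{SM} G.~Strang and S.~MacNamara.
A local inverse formula and a factorization. arXiv:1610.01230.

\bibitem{Ver} R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}. Cambridge University
Press, 2012.

\end{thebibliography}

\appendix

\section{Proof of Auxiliary Lemmas}\label{app:lemmas}

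We use three textbook facts.
\begin{itemize}
\item \emph{Bernstein's inequality}~\cite[Corollary 5.17 and Remark 5.18]{Ver}.
If $Y_1,\dots,Y_n$ are i.i.d.\ and $\PP\{|Y_1|>s\}\le2e^{-s/K}$ for all $s>0$,
then $\PP\{|\bar Y-\EE Y_1|>t\}\le2e^{-c_Knt^2}$ for $0<t\le1$, where $c_K>0$
depends only on $K$.
\item \emph{Nets}~\cite[Lemmas 5.2 and 5.4]{Ver}. There is a set $\mathcal N$ of
at most $9^d$ unit vectors in $\RR^d$ such that
$\norm A\le2\max_{u\in\mathcal N}|u^\top Au|$ for every symmetric $d\times d$
matrix $A$.
\item \emph{Hoeffding's inequality}~\cite{Hoe}. The mean of $k$ independent
uniform signs exceeds $t>0$ in absolute value with probability at most
$2e^{-kt^2/2}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:conc}}

Fix a unit vector $u$ and put $y_i=\ip{u}{x_i-\EE x_i}$. Then
\[
 u^\top(\hat\Sigma-\Sigma)u=\Big(\frac1n\sum_iy_i^2-\EE y_1^2\Big)-\bar y^2.
\]
By~\eqref{eq:subg}, Bernstein's inequality applies to both $(y_i^2)$ and $(y_i)$,
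with $K$ depending only on $\rho$. Hence
$|u^\top(\hat\Sigma-\Sigma)u|\le t+t^2\le2t$ except with probability at most
$4e^{-c_1nt^2}$. Every interval in the definition of $\delta$ lies in one of the
$p$ intervals $[j,j+3k)\cap[p]$ with $j\in[p]$. Take a net of at most $9^{3k}$
vectors for each of these, and apply the union bound. \qed

\subsection{Proof of Lemma~\ref{lem:ball}}

We may assume that some $u\in V$ has $\norm{W-uu^\top}<1/4$. Every $v\in V$ with
the same property satisfies
\[
 1-\ip uv^2=v^\top(vv^\top-uu^\top)v<1/2.
\]
For $v$ uniform on $V$, the inner product $\ip uv$ vanishes unless $u$ and $v$
have the same support, which happens with probability $1/q$. Given that event,
$\ip uv$ is a mean of $k$ independent uniform signs. By Hoeffding's inequality,
the fraction in question is at most $(2/q)e^{-k/4}$. Finally, $q\ge2$ gives
$p\le(q+1)k\le(q/2)\,3k\le(q/2)e^{2k}$, and so
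$e^D\le(q/2)e^{3k}\le\big((q/2)e^{k/4}\big)^{12}$. \qed

\section{Degenerate constants}\label{app:degenerate}

For completeness we consider the constants excluded from
Theorem~\ref{thm:lower}. None of these cases is covered by the Gaussian
construction of~\cite{HN}. If $M_0=1$, then $\Ff_\alpha=\{I\}$ and there is
nothing to estimate.

If $\rho>M_0$, then $\Pp_\alpha$ is empty for large $p$. Indeed, for a centered
$x$ with law in $\Pp_\alpha$, condition~\eqref{eq:subg} gives
$\EE\ip ux^{2r}\le r!\,(2/\rho)^r$ for all integers $r\ge1$. The average of the
left side over unit vectors $u$ is at least
$(2r-1)!!\,(p+2r)^{-r}\,\EE\norm x^{2r}$. Since $\EE\norm x^{2r}\ge(p/M_0)^r$ and
$(2r-1)!!\ge2^rr!/(2r)$, we get $\rho/M_0\le(2r)^{1/r}(1+2r/p)$. With
$r=\lceil\sqrt p\,\rceil$, the right side tends to $1$.

If $\rho=M_0>1$, then~\eqref{eq:lowerk} and~\eqref{eq:lower} still hold, using
laws that are not normal. Keep $V$, $D$, $a=M_0$ and the formula for $\eps$, and
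take $\tau$ to be a small positive constant. Let $g(z)$ be $1$ or $-1$ according
as $|z|$ is above or below the median of $|Z|$, and put $\gamma=\EE Z^2g(Z)>0$.
Give each observation the density $1+\eps g(\sqrt a\,\ip vx)$ with respect to
$N(0,a^{-1}I)$. Its precision matrix is $\Omega_v=a(I-\eps'vv^\top)$ with
$\eps'=\gamma\eps/(1+\gamma\eps)\asymp\eps$, and this lies in $\Ff_\alpha$ for
small $\tau$ as before. Writing $Q(t)=\PP\{|Z|>t\}$, we have for every unit
vector $u$
\[
 \PP\{\sqrt a\,|\ip ux|>t\}\le Q(t)+\eps\min\{Q(t),1-Q(t)\}\le e^{-t^2/2}.
\]
The last step holds for small $\tau$ because
$(e^{-t^2/2}-Q(t))/\min\{Q(t),1-Q(t)\}$ is positive and continuous on
$(0,\infty)$, with limits $1$ and $\infty$ at the ends. So~\eqref{eq:subg} holds.
Moreover $\EE_0L_v^2=(1+\eps^2)^n\le e^{D/24}$ for $\tau\le1/5$.
Lemma~\ref{lem:ball} with $W=(aI-\hat\Omega)/(a\eps')$ then gives~\eqref{eq:cs}
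for the events $A_v=\{\norm{\hat\Omega-\Omega_v}<a\eps'/4\}$, and the rest of the
proof is unchanged.

\end{document}
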